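\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\x}{^{\mathsf{x}}}
\newcommand{\y}{^{\mathsf{y}}}

\title{Variance Reduction for Matrix Games from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Carmon, Jin, Sidford and Tian that an $m\times n$ game $\min_x\max_y y^\top Ax$ with Lipschitz constant $L$ can be solved to expected duality gap $\epsilon$ in time $O(\nnz(A)+\sqrt{\nnz(A)(m+n)}\,L\log(mn)/\epsilon)$. The proof covers both of their main settings ($y$ in the simplex, $x$ in the simplex or the Euclidean ball) and loses no logarithmic factor. It consists of a one-step inequality for a potential that directly bounds the duality gap, applied to a simplified algorithm. It uses no proximal oracle, outer extragradient step, regret bound or averaged reference point. For the ball, sampling a group of columns removes gradient clipping and the analysis of its bias.
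\end{abstract}

\section{Introduction}

Bilinear games
\[
\min_{x\in\X}\max_{y\in\Y}\,y^\top Ax,\qquad A\in\R^{m\times n},
\]
are a basic test case for minimax optimization. When $\X$ and $\Y$ are simplices (an $\ell_1$-$\ell_1$ game), they capture zero-sum games and linear programming. When $\X$ is instead the unit Euclidean ball (an $\ell_2$-$\ell_1$ game), they capture maximum-margin classification. In both cases the task is to find a feasible pair with small duality gap
\[
\gap(x,y):=\max_{y'\in\Y}(y')^\top Ax-\min_{x'\in\X}y^\top Ax'.
\]

Let $L$ be the largest absolute entry of $A$ in the first case, and the largest Euclidean norm of a row in the second. Up to logarithmic factors, exact gradient methods reach gap $\epsilon$ in time $\nnz(A)L/\epsilon$ \cite{Nem04,Nes07}, and sampling methods do so in time $(m+n)L^2/\epsilon^2$ \cite{GK95,CHW12}. Carmon, Jin, Sidford and Tian \cite[Theorems 1 and 2]{CJST19} showed that variance reduction attains expected gap $\epsilon$ in time
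\begin{equation}\label{eq:main}
O\left(\nnz(A)+\sqrt{\nnz(A)(m+n)}\cdot\frac{L\Theta}{\epsilon}\right),
\end{equation}
where $\Theta=\log(mn)$ for $\ell_1$-$\ell_1$ games and $\Theta=\log(2m)$ for $\ell_2$-$\ell_1$ games.

We prove both results from first principles. Our algorithm differs from theirs, but the guarantees are the same: the expectation is outside the maximum defining the gap, the running time is worst-case, and the entire tradeoff between exact and sampled gradients is recovered.

\subsection{Our approach}

Let $G$ be the skew-symmetric map $G(x,y)=(-A^\top y,Ax)$, so that $\gap(z)=\max_u\inner{Gz}{u}$. Let $\Phi(\theta)$ be a smooth upper bound on $\max_u\inner{\theta}{u}$; on a simplex it is log-sum-exp. The algorithm keeps a weighted sum $v$ of its iterates and a cheap estimate $\theta$ of $Gv$. We show that the potential
\[
\Psi(\theta,v)=\Phi(\theta)+\Phi(Gv-\theta)
\]
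never exceeds its initial value in expectation. Since $\Psi\ge\max_u\inner{Gv}{u}$, dividing by the total weight of $v$ bounds the gap.

An iteration moves $\theta$ twice, using a stored earlier value $\theta_0$ and the reference point $w=\nabla\Phi(\theta_0)$. The first move averages $\theta$ with $\theta_0$ and adds the known vector $\eta Gw$. The iterate $z$ is $\nabla\Phi$ at the resulting point. The second move adds a sampled estimate of $\eta G(z-w)$. We expand $\Phi$ at the point \emph{between} the two moves. The first-order terms are then $\eta\inner{Gw}{z}$ and $\eta\inner{G(z-w)}{z}$, which cancel by skew-symmetry. What remains is a gain proportional to $\norm{z-w}^2$ from the averaging, and a smaller loss of the same form from the sampling.

For $\ell_2$-$\ell_1$ games, bounding this loss requires the sampled step to have entries of size $O(1)$. Earlier proofs enforce this by clipping, which introduces bias. We observe that if $w$ is refreshed every $T$ iterations, then each iteration can afford to read a $1/T$ fraction of the matrix. We therefore sample one of at most $T$ groups of columns. This can be done without bias while inflating norms by at most $\sqrt T$, which the step size $\eta=1/(4L\sqrt T)$ offsets.

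\subsection{Proof complexity compared with prior art}

\paragraph{Comparison with the original proof.}
The argument of \cite{CJST19} has an outer and an inner layer. The outer layer reduces the game to a relaxed proximal oracle through Nemirovski's prox-method \cite{Nem04}. The inner layer implements the oracle, applying a mirror descent regret bound both to the iterates and to a ghost sequence. For $\ell_2$-$\ell_1$ games it is carried out a second time, for a class of biased estimators, after a separate estimate of the clipping bias. Proposition~\ref{prop:main} below replaces both layers and applies unchanged to both geometries.

\paragraph{Comparison with later proofs.}
The simplest earlier proof we know for $\ell_1$-$\ell_1$ games is that of Alacaoglu and Malitsky \cite[Section 3]{AM22}. It avoids the oracle by taking two proximal steps per iteration and keeping two averages of the previous epoch, one primal and one dual. The analysis telescopes Bregman divergences between a comparator and all iterates of that epoch, and then uses a separate lemma to exchange maximum and expectation. The methods of \cite{PPBNG24,AHJ24} take one proximal step, but keep both averages and add an extrapolation term. Our potential depends only on the current state and contains no comparator, so a one-step inequality and an induction suffice. Moreover, these works assume a second moment bound in the dual norm. For $\ell_2$-$\ell_1$ games the known bound of that form loses a factor of up to $\sqrt n$ in $L$ \cite[Section 4.2]{CJST19}, so it does not yield \eqref{eq:main}.

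\subsection{Related work}

Several of our ingredients are borrowed. Sampling from the difference $z-w$ and regularizing toward the reference point come from \cite{CJST19}. Our inner iteration is a dual averaging variant of theirs, and our simplex sampler is exactly theirs. Playing $z$ after a step along a predicted gradient is the idea of dual extrapolation \cite{Nes07} and optimistic online learning \cite{RS13}; with $T=1$ and exact gradients, our algorithm is dual extrapolation.

Grigoriadis and Khachiyan \cite{GK95} combine an exponential potential with skew-symmetry to obtain their $\epsilon^{-2}$ rate. The function $\Phi$ also serves as an energy for deterministic game dynamics \cite{BP19,WTP22,LBPVW26}. The term $\Phi(Gv-\theta)$ is a conjugate form of the ghost iterate technique of Nemirovski, Juditsky, Lan and Shapiro \cite{NJLS09}. Inequality \eqref{eq:local} is the standard local norms bound \cite[Section 2.8]{SS12}, used for $\ell_2$-$\ell_1$ games in \cite{CHW12,CJST19}. Mixing with the uniform distribution to bound importance weights is familiar from bandit algorithms \cite{ACFS02}.

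Coordinate sampling \cite{CJST20} and ball acceleration \cite{CJJS24} improve on \eqref{eq:main} in certain regimes, using additional data structures. We claim no new running time.

\subsection{Paper outline}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:framework} states the algorithm and analyzes its potential. Section~\ref{sec:apps} supplies a sampler for each geometry and deduces the two theorems.

\section{Notation}\label{sec:notation}

\paragraph{Problem setup.}
The set $\Z=\X\times\Y\subset\R^n\times\R^m$ is convex and compact, and $z\x,z\y$ denote the two blocks of a vector $z$. We fix a norm $\norm{\cdot}$ with dual $\norm{\cdot}_*$, and a continuous function $r:\Z\to[-\Theta,0]$ that is $1$-strongly convex:
\[
r(\lambda u+(1-\lambda)w)\le\lambda r(u)+(1-\lambda)r(w)-\tfrac12\lambda(1-\lambda)\norm{u-w}^2
\quad\text{for } u,w\in\Z,\ \lambda\in[0,1].
\]
We write $\Delta^k$ for the probability simplex and $\mathbb{B}^k$ for the unit Euclidean ball in $\R^k$.

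\paragraph{Matrices.}
The matrix $A\ne0$ has rows $A_{i:}$ and $\nnz(A)$ nonzero entries. The map $Gz:=(-A^\top z\y,Az\x)$ satisfies
\begin{equation}\label{eq:skew}
\inner{Gz}{z}=0\qquad\text{and}\qquad\gap(z)=\max_{u\in\Z}\inner{Gz}{u}.
\end{equation}

\paragraph{Running times.}
As in \cite{CJST19}, arithmetic, elementary functions and random draws have unit cost, and we assume $m+n=O(\nnz(A))$. The latter holds after deleting repeated zero rows and columns.

\section{Dual variance reduction framework}\label{sec:framework}

\subsection{The smoothed maximum}

For $\theta\in\R^{n+m}$, define
\[
\Phi(\theta):=\max_{u\in\Z}\{\inner{\theta}{u}-r(u)\},
\]
and let $P(\theta)\in\Z$ be the unique maximizer. (It equals $\nabla\Phi(\theta)$, but we do not need this.) The function $\Phi$ is convex, being a maximum of affine functions. Since $-\Theta\le r\le0$,
\begin{equation}\label{eq:range}
\max_{u\in\Z}\inner{\theta}{u}\le\Phi(\theta)\qquad\text{and}\qquad\Phi(0)\le\Theta.
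\end{equation}
Denote the error in the linearization of $\Phi$ at $\theta$ by
\[
D_\theta(\zeta):=\Phi(\theta+\zeta)-\Phi(\theta)-\inner{\zeta}{P(\theta)}.
\]
We use two textbook consequences of strong convexity.

\begin{lemma}\label{lem:basic}
For all $\theta,\zeta\in\R^{n+m}$ and $u\in\Z$,
\begin{align}
\inner{\theta}{u}-r(u)&\le\Phi(\theta)-\tfrac12\norm{u-P(\theta)}^2,\label{eq:growth}\\
D_\theta(\zeta)&\le\tfrac12\norm{\zeta}_*^2.\label{eq:smooth}
\end{align}
\end{lemma}
\begin{proof}
Let $f=\inner{\theta}{\cdot}-r$ and $w=P(\theta)$. For $\lambda\in(0,1)$,
\[
f(w)\ge f(\lambda u+(1-\lambda)w)\ge\lambda f(u)+(1-\lambda)f(w)+\tfrac12\lambda(1-\lambda)\norm{u-w}^2.
\]
Subtract $(1-\lambda)f(w)$, divide by $\lambda$ and let $\lambda\to0$ to get \eqref{eq:growth}. For \eqref{eq:smooth}, add to \eqref{eq:growth} the inequality $\inner{\zeta}{u-w}\le\frac12\norm{\zeta}_*^2+\frac12\norm{u-w}^2$ and maximize over $u$.
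\end{proof}

\subsection{The algorithm and its potential}

A \emph{sampler} receives a difference $d=z-w$ of two points of $\Z$ and returns a random vector $\hat d$ with finite support. The purpose is to make $G\hat d$ cheaper to compute than $Gd$. We require that neither the sampled step nor its error perturbs $\Phi$ much beyond first order.

\begin{definition}\label{def:stable}
A sampler is \emph{$(\eta,L)$-stable} if, for every input $d$, we have $\E\hat d=d$ and the step $\xi=\eta G\hat d$ satisfies
\[
\E D_\theta(\zeta)\le2\eta^2L^2\norm{d}^2
\quad\text{for every fixed $\theta$ and for both $\zeta=\xi$ and $\zeta=\E\xi-\xi$.}
\]
\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Dual variance reduction}\label{alg:main}
\KwIn{A sampler, a constant $L>0$, number of epochs $K$, epoch length $T$}
$p\gets1/T$,\quad $\eta\gets1/(4L\sqrt T)$,\quad $(\theta,v)\gets(0,0)$\;
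\For{$k=1,\dots,K$}{
  $(\theta_0,v_0)\gets(\theta,v)$,\quad $w\gets P(\theta_0)$,\quad compute $Gw$\;
  \For{$t=1,\dots,T$}{
    $\varphi\gets(1-p)\theta+p\theta_0+\eta Gw$\;
    $z\gets P(\varphi)$,\quad sample $\hat d$ from $d=z-w$\;
    $\theta\gets\varphi+\eta G\hat d$,\quad $v\gets(1-p)v+pv_0+\eta z$\;
  }
}
\Return $\bar z=v/W$, where $W=K\eta T\,(1-(1-p)^T)$\;
\end{algorithm}

\begin{proposition}\label{prop:main}
If the sampler is $(\eta,L)$-stable for $\eta=1/(4L\sqrt T)$, then Algorithm~\ref{alg:main} returns $\bar z\in\Z$ with
\[
\E\,\gap(\bar z)\le\frac{16L\Theta}{K\sqrt T}.
\]
\end{proposition}
\begin{proof}
For a state $(\theta,v)$, write $\delta=Gv-\theta$ and $\Psi=\Phi(\theta)+\Phi(\delta)$. Fix an inner iteration and condition on the past, so that only $\xi=\eta G\hat d$ is random, with $\E\xi=\eta G(z-w)$. Unmarked symbols refer to the state before the iteration, primes to the state after it, and the subscript $0$ to the start of the epoch.

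\medskip\noindent\emph{The estimate.}
Since $z=P(\varphi)$,
\begin{align*}
\Phi(\varphi)&=(1-p)\big[\inner{\theta}{z}-r(z)\big]+p\big[\inner{\theta_0}{z}-r(z)\big]+\eta\inner{Gw}{z}\\
&\le(1-p)\Phi(\theta)+p\Phi(\theta_0)-\tfrac p2\norm{d}^2+\eta\inner{Gw}{z},
\end{align*}
by the definition of $\Phi$ for the first bracket and by \eqref{eq:growth} for the second. Next, $\theta'=\varphi+\xi$, and $\inner{\E\xi}{z}=-\eta\inner{Gw}{z}$ by \eqref{eq:skew}. Stability therefore gives
\[
\E\Phi(\theta')=\Phi(\varphi)+\inner{\E\xi}{z}+\E D_\varphi(\xi)
\le\Phi(\varphi)-\eta\inner{Gw}{z}+2\eta^2L^2\norm{d}^2.
\]

\noindent\emph{The error.}
The updates give $\delta'=\bar\delta+(\E\xi-\xi)$, where $\bar\delta=(1-p)\delta+p\delta_0$. The increment has mean zero, so convexity and stability give
\[
\E\Phi(\delta')=\Phi(\bar\delta)+\E D_{\bar\delta}(\E\xi-\xi)
\le(1-p)\Phi(\delta)+p\Phi(\delta_0)+2\eta^2L^2\norm{d}^2.
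\]
Adding the three inequalities and using $4\eta^2L^2=p/4\le p/2$, we obtain
\begin{equation}\label{eq:step}
\E\Psi'\le(1-p)\Psi+p\Psi_0.
\end{equation}

\noindent\emph{The gap.}
Initially $\Psi=2\Phi(0)\le2\Theta$. Both states on the right of \eqref{eq:step} precede the one on the left. Taking total expectations, induction shows that $\E\Psi\le2\Theta$ after every iteration.

An epoch with iterates $z_1,\dots,z_T$ adds $\eta\sum_{t=1}^T(1-p)^{T-t}z_t$ to $v$. The final $v$ is thus a nonnegative combination of points of $\Z$ with total weight $W$, so $\bar z\in\Z$. By \eqref{eq:skew} and \eqref{eq:range}, the final state satisfies
\[
W\cdot\gap(\bar z)=\max_{u\in\Z}\inner{\theta+\delta}{u}\le\Psi.
\]
Finally, $(1-p)^T\le1/2$ gives $W\ge K\eta T/2=K\sqrt T/(8L)$, and the claim follows from $\E\,\gap(\bar z)\le2\Theta/W$.
\end{proof}

\section{Application to matrix games}\label{sec:apps}

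It remains to construct cheap stable samplers. Given an accuracy $\epsilon>0$ and a tradeoff parameter $\alpha\ge\epsilon/\Theta$, in both geometries we take
\begin{equation}\label{eq:params}
T=\lceil L^2/\alpha^2\rceil\qquad\text{and}\qquad K=\lceil16\alpha\Theta/\epsilon\rceil.
\end{equation}

\subsection{$\ell_1$-$\ell_1$ games}

\paragraph{Setup.}
Let $\Z=\Delta^n\times\Delta^m$ with $mn\ge2$, and let $L=\max_{i,j}|A_{ij}|$. Use the norm $\norm{z}^2=\norm{z\x}_1^2+\norm{z\y}_1^2$, whose dual is $\norm{\zeta}_*^2=\norm{\zeta\x}_\infty^2+\norm{\zeta\y}_\infty^2$. Take $r(z)=\sum_iz_i\log z_i$ and $\Theta=\log(mn)$. This $r$ is $1$-strongly convex, because inside each simplex its Hessian form is $\sum_ih_i^2/z_i\ge\norm{h}_1^2$ by Cauchy--Schwarz. Each block of $P(\theta)$ is proportional to the entrywise exponential of the corresponding block of $\theta$.

\paragraph{Gradient estimator.}
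Following \cite{CJST19}, for a vector $a\ne0$ draw $i$ with probability $|a_i|/\norm{a}_1$ and set
\[
S_1(a):=\norm{a}_1\,\mathrm{sign}(a_i)\,e_i,
\]
where $e_i$ is the $i$th standard basis vector. Set $S_1(0)=0$. Then $\E S_1(a)=a$.

\begin{lemma}\label{lem:l1}
The sampler $\hat d=(S_1(d\x),S_1(d\y))$ is $(\eta,L)$-stable for every $\eta>0$.
\end{lemma}
\begin{proof}
Up to sign, the blocks of $G\hat d$ are a row of $A$ times $\norm{d\y}_1$ and a column of $A$ times $\norm{d\x}_1$. Hence $\norm{\xi}_*\le\eta L\norm{d}$ always, and both choices of $\zeta$ satisfy $\norm{\zeta}_*\le2\eta L\norm{d}$. Now apply \eqref{eq:smooth}.
\end{proof}

\paragraph{Complexity analysis.}
We can now prove the guarantee of \cite[Theorem 1]{CJST19}.

\begin{theorem}\label{thm:l1}
Consider an $\ell_1$-$\ell_1$ game, with $L=\max_{i,j}|A_{ij}|$ and $\Theta=\log(mn)$. For any $\epsilon>0$ and $\alpha\ge\epsilon/\Theta$, Algorithm~\ref{alg:main} with parameters \eqref{eq:params} and the sampler of Lemma~\ref{lem:l1} returns $\bar z\in\Delta^n\times\Delta^m$ with $\E\,\gap(\bar z)\le\epsilon$, in worst-case time
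\begin{equation}\label{eq:tradeoff}
O\left(\left(\nnz(A)+\frac{(m+n)L^2}{\alpha^2}\right)\frac{\alpha\Theta}{\epsilon}\right).
\end{equation}
For $\alpha=\max\{\epsilon/\Theta,\,L\sqrt{(m+n)/\nnz(A)}\}$ this is the bound \eqref{eq:main}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:main} bounds the expected gap by $16\alpha\Theta/K\le\epsilon$. Computing $L$ and storing $A$ by rows and by columns takes time $O(\nnz(A))$. Each epoch spends $O(\nnz(A))$ on $Gw$. Each inner iteration reads one row and one column and performs $O(1)$ vector operations, in time $O(m+n)$. The total is $O(K(\nnz(A)+(m+n)T))$, which gives \eqref{eq:tradeoff} since $K\le17\alpha\Theta/\epsilon$ and $T\le1+L^2/\alpha^2$. For the stated $\alpha$ we have $(m+n)L^2/\alpha^2\le\nnz(A)$, so the time is $O(\nnz(A)\,\alpha\Theta/\epsilon)$, which is \eqref{eq:main}.
\end{proof}

\subsection{$\ell_2$-$\ell_1$ games}

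\paragraph{Setup.}
Let $\Z=\mathbb{B}^n\times\Delta^m$, $L=\max_i\norm{A_{i:}}_2$ and $\norm{z}^2=\norm{z\x}_2^2+\norm{z\y}_1^2$. Take the $1$-strongly convex function $r(x,y)=\frac12(\norm{x}_2^2-1)+\sum_iy_i\log y_i$ and $\Theta=\log(2m)\ge\frac12+\log m$. Then
\[
P(\theta)=\left(\frac{\theta\x}{\max\{1,\norm{\theta\x}_2\}},\ \pi\right),
\qquad\text{where $\pi\in\Delta^m$ and $\pi_i\propto\exp(\theta\y_i)$.}
\]
Both $\Phi$ and $D_\theta$ are sums of a ball term and a simplex term. By \eqref{eq:smooth}, applied to the ball alone, the ball term of $D_\theta(\zeta)$ is at most $\frac12\norm{\zeta\x}_2^2$. The simplex term of $\Phi(\theta)$ is $\log\sum_i\exp(\theta\y_i)$, so that of $D_\theta(\zeta)$ is $\log\sum_i\pi_i\exp(\zeta\y_i)-\inner{\pi}{\zeta\y}$. Using $\log s\le s-1$, and $e^s\le1+s+s^2$ for $|s|\le1$, we get
\begin{equation}\label{eq:local}
D_\theta(\zeta)\le\tfrac12\norm{\zeta\x}_2^2+\sum_i\pi_i(\zeta\y_i)^2
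\qquad\text{whenever }\norm{\zeta\y}_\infty\le1.
\end{equation}

\paragraph{Gradient estimator.}
Scan the columns of $A$ in order, closing the current group of columns as soon as it holds more than $\nnz(A)/T$ nonzeros. At most $T-1$ groups are closed, and any leftover columns form one more. This yields $N\le\min\{T,n\}$ groups, each with at most $\nnz(A)/T+m$ nonzeros.

For $a\in\R^n$, let $a_{(b)}$ agree with $a$ on group $b$ and vanish elsewhere. Set $S_2(0)=0$, and for $a\ne0$ set
\[
S_2(a):=\frac{a_{(b)}}{q_b},\qquad\text{where $b$ is drawn with probability}\quad
q_b=\frac12\left(\frac{\norm{a_{(b)}}_2^2}{\norm{a}_2^2}+\frac1N\right).
\]
Then $\E S_2(a)=\sum_ba_{(b)}=a$. The AM--GM inequality gives $q_b\ge\norm{a_{(b)}}_2/(\sqrt N\norm{a}_2)$, so we always have
\begin{equation}\label{eq:bounded}
\norm{S_2(a)}_2\le\sqrt T\,\norm{a}_2.
\end{equation}
Also $\norm{a_{(b)}}_2^2/q_b\le2\norm{a}_2^2$. Hence, by Cauchy--Schwarz within each group, every $c\in\R^n$ satisfies
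\begin{equation}\label{eq:moment}
\E\inner{c}{S_2(a)}^2\le\sum_b\frac{\norm{c_{(b)}}_2^2\,\norm{a_{(b)}}_2^2}{q_b}\le2\norm{c}_2^2\,\norm{a}_2^2.
\end{equation}

\begin{lemma}\label{lem:l2}
The sampler $\hat d=(S_2(d\x),S_1(d\y))$ is $(\eta,L)$-stable for $\eta=1/(4L\sqrt T)$.
\end{lemma}
\begin{proof}
The block $\xi\x$ is a row of $A$ times $\pm\eta\norm{d\y}_1$, and $\xi\y_i=\eta\inner{A_{i:}}{S_2(d\x)}$. By \eqref{eq:bounded}, \eqref{eq:moment} and $\norm{d\x}_2\le2$,
\[
\norm{\xi\x}_2\le\eta L\norm{d\y}_1,\qquad
|\xi\y_i|\le2\eta L\sqrt T=\tfrac12,\qquad
\E(\xi\y_i)^2\le2\eta^2L^2\norm{d\x}_2^2.
\]
Replacing $\xi$ by $\E\xi-\xi$ at most doubles the first two bounds and preserves the third. Thus \eqref{eq:local} applies to both choices of $\zeta$, and it gives
\[
\E D_\theta(\zeta)\le2\eta^2L^2\norm{d\y}_1^2+2\eta^2L^2\norm{d\x}_2^2=2\eta^2L^2\norm{d}^2.\qedhere
\]
\end{proof}

\paragraph{Complexity analysis.}
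The guarantee of \cite[Theorem 2]{CJST19} follows in the same way as before.

\begin{theorem}\label{thm:l2}
Consider an $\ell_2$-$\ell_1$ game, with $L=\max_i\norm{A_{i:}}_2$ and $\Theta=\log(2m)$. For any $\epsilon>0$ and $\alpha\ge\epsilon/\Theta$, Algorithm~\ref{alg:main} with parameters \eqref{eq:params} and the sampler of Lemma~\ref{lem:l2} returns $\bar z\in\mathbb{B}^n\times\Delta^m$ with $\E\,\gap(\bar z)\le\epsilon$, in worst-case time \eqref{eq:tradeoff}. For $\alpha=\max\{\epsilon/\Theta,\,L\sqrt{(m+n)/\nnz(A)}\}$ this is the bound \eqref{eq:main}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:main} again bounds the expected gap by $\epsilon$. The groups are formed once, in time $O(\nnz(A))$. An inner iteration computes the probabilities $q_b$ in time $O(n)$, reads one row and one group of columns, and performs $O(1)$ vector operations. It therefore costs $O(m+n+\nnz(A)/T)$. An epoch still costs $O(\nnz(A)+(m+n)T)$, and the calculation in the proof of Theorem~\ref{thm:l1} gives both time bounds.
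\end{proof}

\end{document}
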